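\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newcommand{\E}{\mathop{\mathbf{E}_\mu}}
\newcommand{\Ent}{\mathop{\mathbf{Ent}_\mu}}
\newcommand{\Var}{\mathop{\mathbf{Var}_\mu}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\begin{document}

\title[Sharp inequalities for hard balls]{Sharp isoperimetric and Euclidean log-Sobolev inequalities for hard balls in $\R^d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the optimal constant in the relative isoperimetric inequality for the configuration space of $N$ non-overlapping balls in the whole of $\R^d$. For all $N$, $d$ and all radii, it is the constant of a convex cone which fills the fraction $1/N!$ of $\R^{dN}$. For equal balls and permutation invariant sets, the classical inequality holds with no loss. We obtain the optimal constants in the Euclidean log-Sobolev inequality and in the uniform heat kernel bound for Brownian hard balls as well. For the Gaussian measure conditioned on the absence of overlaps between equal balls, we deduce a log-Sobolev inequality with the Gaussian constant and a defect expressed through the pressure. For $d\geq2$ this gives a log-Sobolev inequality without defect, whose constant depends on $N$, $d$ and the diameter.
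\end{abstract}

\maketitle

\section{Introduction}

In their study of the lift zonoid order and weighted functional inequalities, Kulik and Tymoshkevych \cite[Example 2]{KT} bounded the log-Sobolev constant of a one-dimensional projection of a Gaussian measure conditioned outside a ball. The question came from \cite{BCGM}, where this ``punctured'' measure serves as the two-particle model for a system of \emph{hard balls}. For $N$ balls in $\R^d$ one has to remove from $\R^{dN}$ a union of $N(N-1)/2$ intersecting cylinders. When $d\geq 2$, the remaining domain has concave faces, so the Bakry-Emery criterion does not apply. It also has a corner for each pattern of contacts, and these patterns include both crystals and sparse, almost jammed networks, see \cite{HNLMK}. The reflecting Brownian motion in this domain was constructed in \cite{ST}, and its exponential ergodicity under a linear attraction was proved in \cite{CFKR} for two and three balls. For discs in a box, the geometry of the domain was analysed in \cite{DLM} when the product of $N$ and the radius is small. Functional inequalities which are uniform in $N$ have been obtained recently for Coulomb gases in mean-field regimes \cite{BM}, \cite{GLNW}, \cite{Ro}; these results do not cover a hard core.

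We show that the isoperimetric constant of the hard ball domain can be computed exactly, for any number of balls of any radii moving in the whole space. The worst corner is a straight chain of touching balls, and it costs the factor $N!$. For equal and indistinguishable balls this factor disappears: the isoperimetric and the Euclidean log-Sobolev inequalities hold with the constants of $\R^{dN}$, although the boundary of the domain is not charged and the balls may be packed arbitrarily densely (Theorem \ref{t1}). The functional forms of these inequalities hold for every radial repulsive pair interaction. As a consequence, we get the optimal bound for the probability that Brownian hard balls are found in a set of a given volume (Theorem \ref{t2}). The reason behind these results is that the gradient of a permutation invariant convex function never pushes two particles towards each other. Hence the boundary term in the integration-by-parts formula has a known sign, whatever the contacts are.

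In Section \ref{s4} we return to the punctured Gaussian measure, now with $N$ equal balls. It dominates the Gaussian measure in the lift zonoid order, and it satisfies the Gaussian log-Sobolev inequality up to an explicit defect. For $d\geq2$ it satisfies a log-Sobolev inequality without defect for every $N$ and every diameter. We do not obtain a constant independent of $N$ in this last inequality; see Remark \ref{r4}. Section \ref{s5} contains two examples, the first of which proves all the optimality claims.

\section{Repulsive weights, the isoperimetric inequality, and the Euclidean log-Sobolev inequality}\label{s2}

Fix $N\geq 2$, $d\geq 1$, and put $n=dN$. A point of $\R^n$ is written as $x=(x_1,\dots,x_N)$ with $x_i\in\R^d$, and $\nabla_i$ is the gradient in $x_i$. Permutations $\sigma$ of the $N$ blocks act on $\R^n$ by orthogonal maps. A set or a function is called \emph{symmetric} if it is invariant under all of them. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the Euclidean norm and scalar product, $|A|$ for the Lebesgue measure, and $\omega_n$ for the volume of the unit ball.

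Given radii $a_1,\dots,a_N>0$, the \emph{hard ball domain} is
$$
D=\{x\in\R^n:\ \|x_i-x_j\|>a_i+a_j,\ i<j\}.
$$
For a Borel set $A\subset D$, let $P(A;D)$ be its perimeter relative to the open set $D$, that is, the total variation of $\nabla\ind_A$ in $D$. The part of $\partial A$ which lies on $\partial D$ is not counted.

A \emph{repulsive weight} is a function of the form
$$
w(x)=\prod_{i<j}w_{ij}(\|x_i-x_j\|),
$$
where every $w_{ij}:[0,\infty)\to[0,\infty)$ is non-decreasing. Our main example is $w=\ind_D$. The Boltzmann factors of repulsive Coulomb and Riesz gases, at any temperature, are of this form too.

\begin{theorem}\label{t1}
Let $w$ be a repulsive weight, $f:\R^n\to\R$ be a Lipschitz function with a compact support, and $\kappa=N!$.

I. One has
\be\label{sob}
\int\|\nabla f\|\,w\,dx\geq n\Big(\frac{\omega_n}{\kappa}\Big)^{1/n}
\Big(\int|fw|^{\frac n{n-1}}\,dx\Big)^{\frac{n-1}n}.
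\ee

II. If $\int f^2w\,dx=1$, then
\be\label{lsi}
\int f^2w\,\log(f^2w)\,dx\leq\log\kappa+\frac n2\log\Big(\frac{2}{\pi e n}\int\|\nabla f\|^2w\,dx\Big).
\ee

III. For every Borel set $A\subset D$ of finite volume,
\be\label{iso}
P(A;D)\geq n\Big(\frac{\omega_n}{\kappa}\Big)^{1/n}|A|^{\frac{n-1}n}.
\ee

Statements I and II hold with $\kappa=1$ if $w$ and $f$ are symmetric. Statement III holds with $\kappa=1$ if the radii are equal and $A$ is symmetric. For $w=\ind_D$, whatever the radii are, none of these values of $\kappa$ can be decreased.
\end{theorem}

\begin{rem}\label{r1}
Two cases of (\ref{iso}) are known. For $d=1$, the domain $D$ is a disjoint union of $N!$ convex cones, and (\ref{iso}) follows from the inequality of Lions and Pacella \cite{LP}. For $N=2$, it is the exterior of a convex cylinder, and (\ref{iso}) is a case of the theorem of Choe, Ghomi and Ritor\'e \cite{CGR}. The latter theorem does not extend to general unions of convex sets: the exterior of two touching balls has a cusp, and satisfies (\ref{iso}) with no finite $\kappa$.
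\end{rem}

The proof follows Gromov's transportation scheme \cite{Gr}, with the Brenier map used as in \cite{CNV}. The additional step is to symmetrize the measure before transporting it, even when $D$ is not symmetric. This makes the next lemma available. Inequality (\ref{mon}) below is the familiar monotonicity of an optimal assignment, which was used in \cite{TMK} to plan collision-free motions of interchangeable robots. Hessians of convex functions are paired with a positive stress tensor, in a similar spirit, in \cite{Se}.

For a convex function $\Phi$, the symbols $\nabla^2\Phi$ and $\Delta\Phi$ denote the Alexandrov Hessian and its trace, which are defined almost everywhere.

\begin{lem}\label{l1}
Let $\Phi:\R^n\to\R$ be convex and symmetric. At every point where it is differentiable,
\be\label{mon}
\big(\nabla_i\Phi(x)-\nabla_j\Phi(x),\,x_i-x_j\big)\geq0,\quad i<j.
\ee
For every repulsive weight $w$ and every Lipschitz $g\geq0$ with a compact support,
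\be\label{ibp}
\int g\,\Delta\Phi\,w\,dx\leq-\int(\nabla g,\nabla\Phi)\,w\,dx.
\ee
\end{lem}

{\it Proof.} Let $\sigma$ exchange the blocks $i$ and $j$. By symmetry and convexity,
$$
0=\Phi(\sigma x)-\Phi(x)\geq(\nabla\Phi(x),\sigma x-x)
=-\big(\nabla_i\Phi(x)-\nabla_j\Phi(x),x_i-x_j\big),
$$
which is (\ref{mon}).

Suppose first that the functions $w_{ij}$ are locally Lipschitz. At almost every point, $\nabla w$ is a combination of the vectors $\nabla\|x_i-x_j\|$ with non-negative coefficients. Hence $(\nabla w,\nabla\Phi)\geq0$ by (\ref{mon}). The distributional Laplacian of $\Phi$ is a non-negative Radon measure, and $\Delta\Phi$ is the density of its absolutely continuous part. Therefore
$$
\int gw\,\Delta\Phi\,dx\leq-\int(\nabla(gw),\nabla\Phi)\,dx\leq-\int(\nabla g,\nabla\Phi)\,w\,dx.
$$
In general, replace $w_{ij}(t)$ by $\eps^{-1}\int_t^{t+\eps}w_{ij}(s)\,ds$. These functions are non-decreasing and locally Lipschitz. As $\eps\to0$, the corresponding weights stay locally bounded and tend to $w$ almost everywhere. Dominated convergence gives (\ref{ibp}). \qed

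\medskip

We use the following results of Brenier \cite{Br} and McCann \cite[Theorem 4.4]{McC}. For probability densities $\rho,\eta$ on $\R^n$ with compact supports, there is a Lipschitz convex function $\Phi$ on $\R^n$ whose gradient maps $\rho\,dx$ to $\eta\,dx$. This gradient is unique $\rho$-a.e., and every such $\Phi$ satisfies
$$
\rho=\eta(\nabla\Phi)\det\nabla^2\Phi\quad\rho\hbox{-a.e.}
$$

\begin{lem}\label{l2}
Let $\rho,\eta$ be probability densities with compact supports, and let $\eta$ be symmetric. Put $\kappa=1$ if $\rho$ is symmetric, and $\kappa=N!$ otherwise. There is a symmetric Lipschitz convex function $\Phi$ such that
\be\label{MA}
\rho\leq\kappa\,\eta(\nabla\Phi)\det\nabla^2\Phi\leq\kappa\,\eta(\nabla\Phi)\Big(\frac{\Delta\Phi}{n}\Big)^n\quad\rho\hbox{-a.e.},
\ee
and, for every continuous symmetric function $b$,
\be\label{push}
\int b(\nabla\Phi)\,\rho\,dx=\int b\,\eta\,dx.
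\ee
\end{lem}

{\it Proof.} Put $\bar\rho=(N!)^{-1}\sum_\sigma\rho\circ\sigma$, so that $\rho\leq\kappa\bar\rho$. Let $\Phi_0$ be a Lipschitz convex function whose gradient maps $\bar\rho\,dx$ to $\eta\,dx$. Both densities are symmetric, hence every $\Phi_0\circ\sigma$ has the same property. By uniqueness, the gradients of these functions agree $\bar\rho$-a.e. Their average $\Phi$ is thus a symmetric convex function whose gradient maps $\bar\rho\,dx$ to $\eta\,dx$.

Now (\ref{MA}) follows from the Monge-Amp\`ere equation for $\bar\rho$ and the inequality between the arithmetic and geometric means. The function $b(\nabla\Phi)$ is symmetric, so its integrals against $\rho$ and $\bar\rho$ coincide. This gives (\ref{push}). \qed

\medskip

{\it Proof of Theorem \ref{t1}: statement I.} We may assume that $f\geq0$ and that $\rho=(fw)^{n/(n-1)}$ is a probability density. Apply Lemma \ref{l2} with $\eta$ uniform on the unit ball. By (\ref{MA}),
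$$
\Delta\Phi\geq n(\omega_n\rho/\kappa)^{1/n}\quad\hbox{and}\quad\|\nabla\Phi\|\leq1\quad\rho\hbox{-a.e.}
$$
Note that $w\nabla f=0$ almost everywhere on $\{\rho=0\}$. Since $fw\rho^{1/n}=\rho$, inequality (\ref{ibp}) yields
$$
n\Big(\frac{\omega_n}{\kappa}\Big)^{1/n}\leq\int f\,\Delta\Phi\,w\,dx\leq\int\|\nabla f\|\,w\,dx.
$$
\qed

{\it Proof of Theorem \ref{t1}: statement II.} Put $\rho=f^2w$, and let $\eta_R$ be the density of the standard Gaussian measure conditioned on the centered ball of radius $R$. Take $\Phi$ from Lemma \ref{l2}. By (\ref{MA}), (\ref{push}) and Jensen's inequality,
$$
\int\rho\log\rho\,dx\leq\log\kappa+\int\eta_R\log\eta_R\,dx+n\log\Big(\frac1n\int\rho\,\Delta\Phi\,dx\Big).
$$
By (\ref{ibp}) with $g=f^2$, the Cauchy-Schwarz inequality and (\ref{push}),
$$
\int\rho\,\Delta\Phi\,dx\leq2\Big(\int\|\nabla f\|^2w\,dx\Big)^{1/2}\Big(\int\|x\|^2\eta_R\,dx\Big)^{1/2}.
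$$
As $R\to\infty$, we have $\int\eta_R\log\eta_R\,dx\to-\frac n2\log(2\pi e)$ and $\int\|x\|^2\eta_R\,dx\to n$. This proves (\ref{lsi}). \qed

\medskip

{\it Proof of Theorem \ref{t1}: statement III.} Let $P(A;D)<\infty$ and $\lambda>1$. The radii are positive, so $\lambda^{-1}D$ contains the $\delta$-neighbourhood of $D$ for some $\delta>0$. Let $u$ be the convolution of $\ind_{\lambda^{-1}A}$ with a smooth radial probability density supported in a ball of radius less than $\delta$. Then
$$
\int_D\|\nabla u\|\,dx\leq P(\lambda^{-1}A;\lambda^{-1}D)=\lambda^{1-n}P(A;D).
$$
The function $u$ is smooth and integrable, and it is symmetric when $A$ is. Multiplying it by radial cut-off functions, we see that it satisfies (\ref{sob}) with $w=\ind_D$. Let the support of the mollifier shrink to a point, and then let $\lambda\to1$. Since $|\lambda^{-1}A\cap D|\to|A|$, we get (\ref{iso}).

The optimality of $\kappa$ in all three statements is proved in Example \ref{e1}. \qed

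\section{Optimal heat kernel bounds for Brownian hard balls}\label{s3}

Let $\{P_t\}$ be the Neumann heat semigroup on $D$, associated with the form $\frac12\int_D\|\nabla f\|^2dx$ on $W^{1,2}(D)$. It describes balls whose centers perform independent standard Brownian motions, with normal reflection at collisions; see \cite{ST}. Denote by $p_t(x,y)$ its kernel, which is continuous on $D\times D$ by interior regularity. Let $\gamma_t$ be the centered Gaussian measure on $\R^n$ with the covariance matrix $tI$, and put $Q_tf=f*\gamma_t$.

\begin{theorem}\label{t2}
I. Let $A\subset D$ be a Borel set of finite volume, and $B\subset\R^n$ be the centered ball of volume $\kappa|A|$, where $\kappa=N!$. Then
\be\label{ball}
P_t\ind_A(x)\leq\gamma_t(B),\quad t>0,\ x\in D.
\ee
If the radii are equal and $A$ is symmetric, the same is true with $\kappa=1$.

II. For all $t>0$ and $x,y\in D$,
\be\label{heat}
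p_t(x,y)\leq N!\,(2\pi t)^{-n/2}.
\ee
If the radii are equal, the left hand side can be replaced by $\sum_\sigma p_t(x,\sigma y)$.

Neither the values of $\kappa$ in I nor the factor $N!$ in II can be decreased.
\end{theorem}

\begin{rem}\label{r2}
For equal balls and a Borel set $\Omega\subset\R^d$, take $A=D\cap\Omega^N$. We find that all the centers lie in $\Omega$ at time $t$ with probability at most
$$
\big(|\Omega|\,(2\pi t)^{-d/2}\big)^N.
$$
This is the usual bound for independent particles, with no loss per particle. It holds from every initial configuration in $D$, including those arbitrarily close to a densest packing.
\end{rem}

We deduce Theorem \ref{t2} from (\ref{iso}) by Talenti's comparison argument \cite{Ta}, iterated along resolvents as in \cite{Va}. We give the details, because the domain is unbounded and the boundary condition is not the one used there.

\medskip

{\it Proof of Theorem \ref{t2}.} Equip $D$ with the measure $m=\kappa\,dx$, and put $J(s)=n\omega_n^{1/n}s^{1-1/n}$. Then (\ref{iso}) reads
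\be\label{isom}
\kappa P(A;D)\geq J(m(A)).
\ee
In the case $\kappa=1$, all functions on $D$ below are symmetric, and so are their level sets.

Fix $h>0$. Let $0\leq f\in L^1\cap L^\infty(D)$, and let $u=(1-h\Delta)^{-1}f$ be its Neumann resolvent. Denote by $u^*,f^*$ the decreasing rearrangements w.r.t. $m$, and put
$$
U(s)=\int_0^su^*(\tau)\,d\tau,\qquad F(s)=\int_0^sf^*(\tau)\,d\tau.
$$
The resolvent preserves positivity and is a contraction in $L^1$ and $L^\infty$. Hence $u\geq0$ and $U\leq F$.

Take $0<s<s'$, put $a=u^*(s')$, $b=u^*(s)$, and suppose that $a<b$. Then $s\leq m(u>\tau)\leq s'$ for $\tau\in(a,b)$, and $m(a<u<b)\leq s'-s$. Testing the equation for $u$ against $\min((u-a)_+,b-a)$, we obtain
$$
h\int_{\{a<u<b\}}\|\nabla u\|^2dm=\int_a^b\!\!\int_{\{u>\tau\}}(f-u)\,dm\,d\tau\leq(b-a)\max_{[s,s']}(F-U).
$$
The co-area formula, (\ref{isom}) and the Cauchy-Schwarz inequality give
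$$
(b-a)^2J(s)^2\leq(s'-s)\int_{\{a<u<b\}}\|\nabla u\|^2dm.
$$
Consequently,
$$
hJ(s)^2\big(u^*(s)-u^*(s')\big)\leq(s'-s)\max_{[s,s']}(F-U),
$$
and this is also true when $a=b$. Thus $u^*$ is locally Lipschitz on $(0,\infty)$, and
\be\label{ode}
U-hJ^2U''\leq F\quad\hbox{a.e.}
\ee

Next, let $0\leq g\in L^1\cap L^\infty(\R^n)$ be radial and non-increasing. The same is then true for its resolvent $v=(1-h\Delta)^{-1}g$ in $\R^n$. Let $G(s)$ and $V(s)$ be the integrals of $g$ and $v$ over the centered ball of volume $s$. Integration of the equation for $v$ over this ball gives $V-hJ^2V''=G$.

Assume that $F\leq G$. By (\ref{ode}), the function $W=U-V$ satisfies $hJ^2W''\geq W$, so it is convex on every interval where it is positive. In addition $W(0)=0$, and $W(\infty)\leq0$ because $U(\infty)\leq G(\infty)=V(\infty)$. Hence $W\leq0$. We have shown that $F\leq G$ implies $U\leq V$.

Start with $f=\ind_A$ and $g=\ind_B$, for which $F=G$. Apply this implication $k$ times with $h=t/(2k)$, and let $k\to\infty$. The iterated resolvents converge in $L^2$ to the semigroups, and therefore
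$$
\int_0^s(P_t\ind_A)^*(\tau)\,d\tau\leq s\,\sup Q_t\ind_B=s\,\gamma_t(B).
$$
Dividing by $s$ and letting $s\to0$, we get (\ref{ball}).

Since $\gamma_t(B)\leq(2\pi t)^{-n/2}|B|$, inequality (\ref{heat}) follows when $A$ is a ball shrinking to $y$. For equal radii, use the union of the $N!$ images of such a ball, and $\kappa=1$. Optimality is proved in Example \ref{e1}. \qed

\section{Lift zonoid order and log-Sobolev inequalities for the punctured Gaussian measure}\label{s4}

In this section all the balls have the same diameter $r>0$. Let $\gamma=\gamma_1$, $q=\gamma(D)$, and let $\mu$ be the measure $\gamma$ conditioned on $D$. Its density on $D$ is
$$
p_\mu(x)=q^{-1}(2\pi)^{-n/2}e^{-\|x\|^2/2}.
$$
This is the equilibrium law of hard balls in a harmonic potential. We write $\E$ and $\Var$ for the mean and the variance w.r.t. $\mu$, and $\Ent g=\E (g\log g)-(\E g)\log(\E g)$.

At any $x\in\partial D$, a motion in the direction $x$ increases every distance $\|x_i-x_j\|$ at a positive rate. Hence $D$ is locally the epigraph of a maximum of smooth functions, and so it has a locally Lipschitz boundary. Let $\mu_{ij}$ be the surface measure on the face $\partial D\cap\{\|x_i-x_j\|=r\}$, multiplied by $p_\mu/\sqrt2$. For a bounded Lipschitz function $g$ and a Lipschitz vector field $\xi=(\xi_1,\dots,\xi_N)$, the divergence theorem gives
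\be\label{div}
\E\Big(g\,\big((x,\xi)-\mathrm{div}\,\xi\big)-(\nabla g,\xi)\Big)
=\frac1r\sum_{i<j}\int g\,(\xi_i-\xi_j,x_i-x_j)\,d\mu_{ij}.
\ee
The choice $\xi(x)=x$ leads to the \emph{pressure} functional
\be\label{press}
\Pi(g):=r\sum_{i<j}\int g\,d\mu_{ij}=\E\Big(g\,(\|x\|^2-n)-(x,\nabla g)\Big).
\ee

Recall that the \emph{lift zonoid} $\hat Z(\nu)$ of a measure $\nu$ on $\R^n$ with a finite first moment is the convex compact set in $\R^{n+1}$ with the support function $(t,u)\mapsto\int(t+(u,x))_+\,\nu(dx)$; see \cite{KM}.

\begin{theorem}\label{t3}
I. For every convex $F:\R^n\to\R$, one has $\int F\,d\gamma\leq\E F$. In particular, $\hat Z(\gamma)\subset\hat Z(\mu)$.

II. For every bounded Lipschitz $f$,
\be\label{dlsi}
\Ent f^2\leq2\E\|\nabla f\|^2+\Pi(f^2)+\log(\kappa q)\E f^2,
\ee
where $\kappa=N!$ in general, and $\kappa=1$ for symmetric $f$.

III. Let $d\geq2$. There is a finite $C=C(N,d,r)$ such that, for every bounded Lipschitz $f$,
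\be\label{tlsi}
\Ent f^2\leq C\E\|\nabla f\|^2.
\ee
For symmetric $f$ one can take
\be\label{const}
C=4+\frac{\pi^2N!}{8q}\,\big(n+3N^3r^2+2\big).
\ee
\end{theorem}

{\it Proof of Theorem \ref{t3}: statement I.} A convex function is an increasing limit of Lipschitz convex functions, and both measures are invariant under permutations. We may thus assume that $F$ is Lipschitz and symmetric. Let $\{T_t\}$ be the Ornstein-Uhlenbeck semigroup on $\R^n$. For $t>0$, the function $\Phi_t=T_tF$ is convex, symmetric and smooth, with bounded first and second derivatives. By (\ref{div}) with $g=1$, $\xi=\nabla\Phi_t$, and by (\ref{mon}),
$$
\frac d{dt}\E\Phi_t=\E\big(\Delta\Phi_t-(x,\nabla\Phi_t)\big)\leq0.
$$
It remains to compare the limits as $t\to0$ and $t\to\infty$. \qed

\medskip

{\it Proof of Theorem \ref{t3}: statement II.} Using radial cut-offs, we may assume that $f$ has a compact support and $\E f^2=1$. Put
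$$
\mathcal E=\E\|\nabla f\|^2,\qquad M=\E(\|x\|^2f^2),\qquad u=f\sqrt{p_\mu}.
$$
By (\ref{lsi}) with $w=\ind_D$ and the inequality $\log s\leq s-1$,
$$
\int_Du^2\log u^2\,dx\leq\log\kappa+2\int_D\|\nabla u\|^2dx-n-\frac n2\log(2\pi).
$$
Here
$$
\int_Du^2\log u^2\,dx=\Ent f^2-\frac M2-\log q-\frac n2\log(2\pi),
$$
$$
2\int_D\|\nabla u\|^2dx=2\mathcal E-\E(x,\nabla f^2)+\frac M2.
$$
In view of (\ref{press}), this is (\ref{dlsi}). \qed

\medskip

For statement III we need a bound on the pressure and a Poincar\'e inequality. The first uses the convex weight $\sum_{i<j}\|x_i-x_j\|$, known from interaction Morawetz estimates. The second combines the rotation argument of Maurey and Pisier \cite{Pi} with an optimal assignment.

\begin{lem}\label{l3}
Let $f$ be bounded and Lipschitz, with $\E f^2=1$. In the above notation,
$$
\Pi(f^2)\leq2\mathcal E+n+3N^3r^2,\qquad \sqrt M\leq\sqrt{n+\Pi(f^2)}+2\sqrt{\mathcal E}.
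$$
\end{lem}

{\it Proof.} Write $\Pi=\Pi(f^2)$. By (\ref{press}), $M\leq n+\Pi+2\sqrt{M\mathcal E}$, which gives the second inequality. Consider on $D$ the field
$$
\xi_i(x)=\sum_{k\neq i}\frac{x_i-x_k}{\|x_i-x_k\|}.
$$
It satisfies $\|\xi\|\leq N^{3/2}$ and $\mathrm{div}\,\xi\geq0$. On the face $\|x_i-x_j\|=r$, the pair $i,j$ contributes $2r$ to $(\xi_i-\xi_j,x_i-x_j)$. Every other index $k$ contributes a non-negative amount, because $z\mapsto\|z-x_k\|$ is convex. With $b=rN^{3/2}$, formula (\ref{div}) and the second inequality give
$$
\Pi\leq\frac b2\big(\sqrt M+2\sqrt{\mathcal E}\big)\leq\frac b2\sqrt{n+\Pi}+2b\sqrt{\mathcal E}
\leq\frac{n+\Pi}2+\frac98b^2+\mathcal E.
$$
This implies the first inequality. \qed

\begin{lem}\label{l4}
For every symmetric bounded Lipschitz $f$,
$$
\Var f\leq\frac{\pi^2N!}{8q}\E\|\nabla f\|^2.
$$
\end{lem}

{\it Proof.} By approximation, let $f$ be smooth. Take independent $X,Y'$ with the law $\mu$. Put $Y=\sigma Y'$, where $\sigma$ is the a.s. unique permutation which maximizes $(X,\sigma Y')$. The law of $(X,Y)$ is at most $N!\,q^{-2}\,\gamma\otimes\gamma$. Comparing $\sigma$ with its composition with a transposition, we get $(X_i-X_j,Y_i-Y_j)\geq0$ for all $i,j$. Hence the whole arc
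$$
X_\theta=X\cos\theta+Y\sin\theta,\quad\theta\in[0,\pi/2],
$$
lies in $D$. The map $(X,Y)\mapsto(X_\theta,\partial_\theta X_\theta)$ is a rotation, so the law of the latter pair is at most $N!\,q^{-2}\,(\ind_D\gamma)\otimes\gamma$. Since $f(Y)=f(Y')$,
$$
2\Var f=\mathbf E\big(f(X)-f(Y)\big)^2\leq\frac\pi2\int_0^{\pi/2}\mathbf E\big(\nabla f(X_\theta),\partial_\theta X_\theta\big)^2d\theta
\leq\frac{\pi^2N!}{4q}\E\|\nabla f\|^2.
$$
\qed

{\it Proof of Theorem \ref{t3}: statement III.} By (\ref{dlsi}), Lemma \ref{l3} and $q\leq1$,
$$
\Ent f^2\leq4\E\|\nabla f\|^2+(n+3N^3r^2+\log\kappa)\E f^2.
$$
Rothaus' lemma \cite[Lemma 5.1.4]{BGL} states that
$$
\Ent f^2\leq\Ent(f-\E f)^2+2\Var f.
$$
Therefore
\be\label{rot}
\Ent f^2\leq4\E\|\nabla f\|^2+(n+3N^3r^2+\log\kappa+2)\Var f.
\ee
Together with Lemma \ref{l4}, this proves (\ref{const}).

For general $f$ it is enough, by (\ref{rot}), to show that $\mu$ satisfies some Poincar\'e inequality. Otherwise there are functions $f_k$ with $\E f_k=0$, $\E f_k^2=1$ and $\E\|\nabla f_k\|^2\to0$. By Lemma \ref{l3}, the numbers $\E(\|x\|^2f_k^2)$ are bounded. By the Rellich theorem in local Lipschitz charts, a subsequence converges in $L^2(\mu)$. Its limit is locally constant on $D$ and has variance $1$.

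This is impossible, because $D$ is connected. Indeed, for $d\geq2$ any $x,y\in D$ are joined by a path of configurations with distinct centers. After a dilation by a large factor $\lambda$, this path lies in $D$. The segments from $x$ to $\lambda x$ and from $y$ to $\lambda y$ lie in $D$ too. \qed

\begin{rem}\label{r3}
Statement III gives exponential convergence to equilibrium, in $L^2(\mu)$ and in entropy, for any number of equal Brownian hard balls in a harmonic potential when $d\geq2$. After the center of mass is removed, this is the system treated in \cite{CFKR} for $N\leq3$.

The limit $r\to\infty$ with $N$ fixed is the low temperature limit, related in \cite{BCGM} to the optimal packing problem. Let $e_N$ be the minimum of $\|x\|^2/2$ over packings of $N$ balls of unit diameter. Then $\log q\sim-r^2e_N$ by Laplace's method. Hence, for symmetric functions, the constant (\ref{const}) is $\exp((e_N+o(1))r^2)$.
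\end{rem}

\begin{rem}\label{r4}
Unlike the constants in Theorems \ref{t1} and \ref{t2}, the constant (\ref{const}) is not claimed to be optimal, and it grows with $N$. For symmetric $f$, Lemma \ref{l3} turns (\ref{dlsi}) into an inequality with the constant $4$ and a defect of order $N$, as long as $Nr$ is bounded. We have not proved such a bound at a positive density, where only $Nr^d$ is bounded.
\end{rem}

\section{Examples}\label{s5}

\begin{ex}\label{e1}
We show that a straight chain of balls is extremal in Theorems \ref{t1} and \ref{t2}. Fix a unit vector $e\in\R^d$, and choose $x^0$ with $x^0_{i+1}-x^0_i=(a_i+a_{i+1})e$. Put
$$
D_\eps=\eps^{-1}(D-x^0),\qquad\Sigma=\{z\in\R^n:\ (z_1,e)<\dots<(z_N,e)\}.
$$
Projecting on $e$, we see that $\Sigma\subset D_\eps$ for every $\eps>0$. If $(z_{i+1}-z_i,e)<0$ for some $i$, then $z\notin D_\eps$ for small $\eps$. Thus $\ind_{D_\eps}\to\ind_\Sigma$ outside finitely many hyperplanes. The $N!$ images of $\Sigma$ under permutations tile $\R^n$. Hence the integral of an integrable radial function over $D_\eps$ tends to $1/N!$ times its integral over $\R^n$. In the same way, the part of the unit sphere lying in $D_\eps$ has relative area tending to $1/N!$.

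It follows that the two sides of (\ref{iso}) are asymptotically equal for
$$
A=D\cap\{\|x-x^0\|<\eps\}.
$$
Next, insert suitably normalized functions $\varphi(\|x-x^0\|/\eps)$ into (\ref{sob}) or (\ref{lsi}) with $w=\ind_D$. If one of these held with some $\kappa<N!$, then in the limit we would improve the corresponding inequality in $\R^n$ for radial functions. This is impossible, because approximate indicators of balls and truncated Gaussian functions are almost extremal there. For equal radii, the $N!$ images of our set or function have disjoint supports when $\eps$ is small. Their union or sum shows that $\kappa=1$ is optimal in the symmetric case.

To treat Theorem \ref{t2}, take a radial $g\in L^2(\R^n)$ and $h>0$. Let $v=(1-h\Delta)^{-1}g$ in $\R^n$, let $u_\eps$ be the Neumann resolvent of $g$ in $D_\eps$, and put $\psi=u_\eps-v$. Being radial, $v$ also solves the Neumann problem in the cone $\Sigma$. Testing both equations against $\psi$, we get
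$$
\int_{D_\eps}\big(\psi^2+h\|\nabla\psi\|^2\big)\,dz=\int_{D_\eps\setminus\Sigma}\big((g-v)\psi-h(\nabla v,\nabla\psi)\big)\,dz.
$$
By the Cauchy-Schwarz inequality and dominated convergence, the left hand side tends to $0$ as $\eps\to0$. Resolvents are contractions, so the same convergence holds for their powers. Since $(1+s/k)^{-k}\to e^{-s}$ uniformly in $s\geq0$, it holds for the semigroups as well.

Let $P^\eps_t$ be the Neumann semigroup of $D_\eps$. For any centered ball $B$ we have shown that $P_1^\eps\ind_{B\cap D_\eps}\to Q_1\ind_B$ in $L^2(\Sigma)$. Consequently,
$$
\liminf_{\eps\to0}\ \sup_{D_\eps}P_1^\eps\ind_{B\cap D_\eps}\geq\gamma_1(B),\qquad N!\,|B\cap D_\eps|\to|B|.
$$
Scaling back, with $t=\eps^2$, we see that (\ref{ball}) fails for any $\kappa<N!$. For equal radii, pass to the union of the $N!$ images of the set. This does not decrease the left hand side of (\ref{ball}), so the symmetric statement fails for $\kappa<1$. Finally, small balls $B$ show that the factor $N!$ in (\ref{heat}) is optimal.
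\end{ex}

\begin{ex}\label{e2}
The same transport gives a Brunn-Minkowski inequality for the hard ball partition function. For a bounded open set $\Omega\subset\R^d$ and $r\geq0$, put
$$
S_r(\Omega)=\{x\in\Omega^N:\ \|x_i-x_j\|>r,\ i<j\}.
$$
If $S_r(\Omega)$ and $S_s(\Omega')$ are non-empty, then
\be\label{bm}
\big|S_{\sqrt{r^2+s^2}}(\Omega+\Omega')\big|^{1/n}\geq|S_r(\Omega)|^{1/n}+|S_s(\Omega')|^{1/n}.
\ee

Indeed, apply Lemma \ref{l2} to the uniform densities on $A=S_r(\Omega)$ and $A'=S_s(\Omega')$. For almost every $x\in A$, we have $\nabla\Phi(x)\in A'$ and $\det\nabla^2\Phi(x)\geq|A'|/|A|$. By (\ref{mon}), the point $x+\nabla\Phi(x)$ then belongs to the set on the left hand side of (\ref{bm}). The map $x\mapsto x+\nabla\Phi(x)$ is the gradient of a strictly convex function. By the area formula and Minkowski's determinant inequality, the volume of this set is therefore at least
$$
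\int_A\det(I+\nabla^2\Phi)\,dx\geq|A|\Big(1+\big(|A'|/|A|\big)^{1/n}\Big)^n,
$$
which proves (\ref{bm}).

Take $s=0$, and let $\Omega,\Omega'$ be cubes. Denote by $L_*$ the infimum of those $L$ for which $S_r((0,L)^d)$ is non-empty. Then $|S_r((0,L)^d)|^{1/n}-L$ is non-decreasing for $L>L_*$, and in particular
$$
\big|S_r((0,L)^d)\big|\geq(L-L_*)^{dN},\quad L>L_*.
$$
For $d=1$ this is the exact partition function of hard rods. In every dimension it is a lower bound, valid at all densities up to the densest packing.
\end{ex}

\end{document}
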